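# A short convergence proof for Gaussian mixture estimation without matrix operations

Claude

*Autonomous unpublished manuscript*

**Abstract** Nguyen and McLachlan (2015) gave a minorization–maximization (MM) algorithm that fits the Gaussian mixture model (GMM) by scalar arithmetic alone. Their main theorem states that the algorithm never decreases the likelihood and that its limit points are stationary. Their proof relies on a general convergence theorem for block methods. We give a short, self-contained proof from one inequality, which bounds the gain in log-likelihood at every point lying coordinatewise between the current parameter and its update. No reparametrization, quasi-concavity, uniqueness of maximizers, or compactness argument is needed. The same proof shows that all parameters may be updated at once, and that a lower bound on the variances may be enforced by truncation.

**Keywords** Gaussian mixture model · Minorization–maximization algorithm · Monotonicity · Stationary point

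**Mathematics Subject Classification** 65C60 · 62H30

## 1 Introduction

Gaussian mixture models (GMMs) underlie much of model-based clustering; see McLachlan and Peel (2000) for an account. Write $\phi_d(\boldsymbol x;\boldsymbol\mu,\boldsymbol\Sigma)$ for the Gaussian density on $\mathbb R^d$ with mean $\boldsymbol\mu$ and positive-definite covariance $\boldsymbol\Sigma$. A GMM with $g$ components has density

$$
\sum_{i=1}^g\pi_i\,\phi_d(\boldsymbol x;\boldsymbol\mu_i,\boldsymbol\Sigma_i),\qquad \pi_i>0,\quad \sum_{i=1}^g\pi_i=1. \tag{1}
$$

Maximum likelihood estimates are usually computed by the expectation–maximization (EM) algorithm of Dempster et al. (1977), which inverts or factorizes each $\boldsymbol\Sigma_i$ at every iteration. Nguyen and McLachlan (2015) avoided these operations by writing each component as a product of univariate regressions. Their minorization–maximization (MM) algorithm alternates between two blocks of scalar updates. Their main result (their Theorems 2 and 3) is that the algorithm is monotone and that its limit points are stationary points of the log-likelihood.

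The only proof of this result known to us is the original one, which has three stages.

1. Two nested minorizers of the log-likelihood are constructed.
2. After a logarithmic change of variables, each is shown to be concave in its own block, with a unique maximizer.
3. Theorem 2(a) of Razaviyayn et al. (2013) is invoked.

The convergence argument lies in the theorem cited at the third stage. Its proof supposes that the steps do not vanish and extracts a limit of the normalized steps. It then uses quasi-concavity to produce a segment of maximizers, contradicting uniqueness. Finally, it transfers the optimality conditions from the minorizers to the objective. This framework remains in use for related algorithms; see, for example, Nguyen (2016) and Skhosana and Nguyen (2026).

In this article, we keep the two elementary inequalities behind the first stage and dispense with the other two stages. We observe that both blocks of updates are parts of a single map, whose fixed points solve the likelihood equations. Any move toward the value of this map that overshoots in no coordinate gains an explicit amount of log-likelihood. One calculation therefore covers both blocks, proves monotonicity, and forces the steps to vanish on approach to a limit point.

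The ingredients have precedents. The use of Jensen's inequality is that of Dempster et al. (1977), and the separable bound on a squared residual is due to De Pierro (1993) and Becker et al. (1997). Xu and Jordan (1996) related the EM updates for GMMs to the score. Deducing stationarity from vanishing gains is classical (Zangwill 1969; Meyer 1976; Wu 1983), and controlling steps by gains is standard for block methods with strongly convex subproblems (Xu and Yin 2013).

The closest relative of our inequality is due to Kunstner et al. (2021). They bounded the gain of an exact EM step from below by the Kullback–Leibler divergence between successive complete-data distributions. Our contribution is a bound of this kind for arbitrary partial matrix-free updates, and the short proof that results.

Section 2 recalls the regression parametrization. Section 3 states the inequality, the main theorem, and two consequences, and Sect. 4 concludes. The proofs are collected in the Appendix and rely on none of the works cited.

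## 2 Linear regression characterization

For $\boldsymbol x=(x_1,\dots,x_d)^T$, put $x_0=1$. Given real coefficients $\boldsymbol\beta=(\beta_{kl})_{0\le l<k\le d}$ and positive variances $\boldsymbol v=(v_1,\dots,v_d)$, define

$$
\lambda(\boldsymbol x;\boldsymbol\beta,\boldsymbol v)=\prod_{k=1}^d\phi_1\Big(x_k;\ \sum_{l=0}^{k-1}\beta_{kl}x_l,\ v_k\Big). \tag{2}
$$

**Theorem 1** *The identity $\lambda(\cdot\,;\boldsymbol\beta,\boldsymbol v)=\phi_d(\cdot\,;\boldsymbol\mu,\boldsymbol\Sigma)$ defines a bijection between the pairs $(\boldsymbol\beta,\boldsymbol v)$ with all $v_k>0$ and the pairs $(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive-definite.*

This comprises Theorems 1 and 4 of Nguyen and McLachlan (2015), who write $\sigma_k^2$ for $v_k$. It is a form of the modified Cholesky decomposition; see Pourahmadi (1999). It shows that the mixtures of densities (2) are exactly the GMMs (1), and it plays no part in the convergence proof.

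## 3 Maximum likelihood estimation

Fix data $\boldsymbol x_j=(x_{j1},\dots,x_{jd})^T$, and put $x_{j0}=1$. Throughout, the indices range over $1\le i\le g$, $1\le j\le n$, $1\le k\le d$, and $0\le l<k$.

Let $\Psi$ be the set of parameters $\boldsymbol\psi=(\pi_i,\beta_{ikl},v_{ik})$ with $\pi_i>0$, $\sum_i\pi_i=1$, and $v_{ik}>0$. The log-likelihood is

$$
\ell(\boldsymbol\psi)=\sum_j\log\sum_i p_{ij},\qquad p_{ij}=\pi_i\,\lambda(\boldsymbol x_j;\boldsymbol\beta_i,\boldsymbol v_i). \tag{3}
$$

The posterior probabilities and the residuals are

$$
\tau_{ij}=\frac{p_{ij}}{p_{1j}+\dots+p_{gj}},\qquad r_{ijk}=x_{jk}-\sum_l\beta_{ikl}x_{jl}. \tag{4}
$$

### 3.1 The minorization–maximization algorithm

Fix weights $\alpha_{jkl}>0$ with $\sum_l\alpha_{jkl}=1$. Nguyen and McLachlan (2015) take $\alpha_{jkl}$ proportional to $|x_{jl}|^p+\delta$, with $p,\delta>0$, but any choice will do. Define the following continuous functions of $\boldsymbol\psi\in\Psi$:

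$$
\begin{aligned}
N_i&=\sum_j\tau_{ij}, & S_{ik}&=\sum_j\tau_{ij}r_{ijk}^2,\\
G_{ikl}&=\sum_j\tau_{ij}x_{jl}r_{ijk},\qquad & D_{ikl}&=\sum_j\tau_{ij}x_{jl}^2/\alpha_{jkl}.
\end{aligned} \tag{5}
$$

Let $M$ be the map on $\Psi$ that acts on the coordinates by

$$
\pi_i\mapsto\frac{N_i}{n},\qquad \beta_{ikl}\mapsto\beta_{ikl}+\frac{G_{ikl}}{D_{ikl}},\qquad v_{ik}\mapsto\frac{S_{ik}}{N_i}. \tag{6}
$$

These are the updates (16)–(18) of Nguyen and McLachlan (2015). Starting from $\boldsymbol\psi^{(0)}\in\Psi$, their algorithm obtains $\boldsymbol\psi^{(m+1)}$ by replacing some coordinates of $\boldsymbol\psi^{(m)}$ with those of $M(\boldsymbol\psi^{(m)})$. It replaces the $\pi_i$ and $\beta_{ikl}$ when $m$ is odd, and the $v_{ik}$ when $m$ is even.

We assume only that the algorithm is defined, meaning that it neither divides by zero nor returns a zero variance. This is automatic unless the data lie in an affine hyperplane. Since every $\tau_{ij}$ is positive, whether $D_{ikl}$ vanishes depends on the data alone. Hence $N_i$ and $D_{ikl}$ are positive throughout $\Psi$, and $M$ is continuous on $\Psi$. We do not require $M$ to map all of $\Psi$ into $\Psi$.

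Differentiating (3) gives $\nabla\ell=\sum_{i,j}\tau_{ij}\nabla\log p_{ij}$. With $\pi_g=1-\sum_{i<g}\pi_i$, this reads

$$
\frac{\partial\ell}{\partial\pi_i}=\frac{N_i}{\pi_i}-\frac{N_g}{\pi_g}\quad(i<g),\qquad
\frac{\partial\ell}{\partial\beta_{ikl}}=\frac{G_{ikl}}{v_{ik}},\qquad
\frac{\partial\ell}{\partial v_{ik}}=\frac{S_{ik}-N_iv_{ik}}{2v_{ik}^2}. \tag{7}
$$

Comparing (6) with (7) shows that every fixed point of $M$ is a stationary point of $\ell$.

To state the inequality, let $h(t)=t-1-\log t$. This function is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, with $h(1)=0$. Thus $h\ge0$, and $h(t_m)\to0$ implies $t_m\to1$.

**Lemma 1** *Let $\boldsymbol\psi,\boldsymbol\psi'\in\Psi$. Suppose that each of $\pi_i'$, $\beta_{ikl}'$, and $v_{ik}'$ lies in the closed interval between the corresponding coordinates of $\boldsymbol\psi$ and $M(\boldsymbol\psi)$. Then*

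$$
\ell(\boldsymbol\psi')-\ell(\boldsymbol\psi)\ \ge\ \sum_iN_i\,h\Big(\frac{\pi_i}{\pi_i'}\Big)+\sum_{i,k}\frac{N_i}{2}\,h\Big(\frac{v_{ik}'}{v_{ik}}\Big)+\sum_{i,k,l}\frac{D_{ikl}}{2v_{ik}'}\,(\beta_{ikl}'-\beta_{ikl})^2, \tag{8}
$$

*where $N_i$ and $D_{ikl}$ are evaluated at $\boldsymbol\psi$.*

By a *limit point* of the algorithm we mean a point of $\Psi$ to which some subsequence of the iterates converges. The main theorem is the following.

**Theorem 2** (Nguyen and McLachlan 2015) *The sequence $\ell(\boldsymbol\psi^{(m)})$ is nondecreasing, and every limit point $\boldsymbol\psi^*$ of the algorithm satisfies $\nabla\ell(\boldsymbol\psi^*)=\boldsymbol 0$.*

Neither the iterates nor the likelihood are assumed to be bounded. As in the original, the existence of a limit point is not asserted, since a component may degenerate. The original statement of monotonicity also displays the intermediate values of the minorizers. We recover those inequalities after the proof of Lemma 1.

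The theorem concerns the infinite sequence of iterates. It therefore covers any limit in $\Psi$ of estimates stopped at times tending to infinity. A stopping rule should compare the likelihood across two steps, because one step can be idle at a nonstationary point. For example, take $g=d=1$, the two observations $\pm1$, initial mean $1$, and initial variance $2$. The step $m=0$ then changes nothing, although the mean is not optimal.

Lemma 1 makes no reference to blocks, and so the alternation can be dropped.

**Corollary 1** *Theorem 2 also holds for the iteration $\boldsymbol\psi^{(m+1)}=M(\boldsymbol\psi^{(m)})$, whenever that iteration is defined.*

This version computes the $\tau_{ij}$ once per complete update, rather than twice. It is analogous to the EM variant studied by Xu (1997), in which the covariances are updated using the old means.

### 3.2 Covariance constraints

To prevent degeneracy, Nguyen and McLachlan (2015, Sect. 3.2) suggest adding a constant $\xi>0$ to each variance update. This modification need not be monotone. For $g=d=1$, the observations $\pm1$, and mean $0$, the log-likelihood is $-\log v-1/v$ up to a constant. The modified update moves $v$ from the unique maximizer $1$ to $1+\xi$.

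Truncation, which Ingrassia and Rocci (2007) applied to eigenvalues in the EM algorithm, avoids the problem because it satisfies the hypothesis of Lemma 1.

**Corollary 2** *Replace the variance update in (6) by $v_{ik}\mapsto\max\{\xi,S_{ik}/N_i\}$, and suppose that all $v_{ik}^{(0)}\ge\xi$. Then $\ell(\boldsymbol\psi^{(m)})$ is nondecreasing. At every limit point, the derivatives (7) in $\pi_i$ and $\beta_{ikl}$ vanish, and $\partial\ell/\partial v_{ik}\le0$, with equality if $v_{ik}>\xi$.*

These are the first-order conditions for maximizing $\ell$ subject to $v_{ik}\ge\xi$.

## 4 Conclusions

We have derived the monotonicity of the matrix-free MM algorithm, and the stationarity of its limit points, from the single inequality (8). The argument uses Jensen's inequality, the Cauchy–Schwarz inequality, and continuity. It requires no general convergence theory for block methods.

Because (8) holds at every parameter between an iterate and its update, the alternating, simultaneous, and truncated algorithms share one proof. The consistency and asymptotic normality results of Nguyen and McLachlan (2015) do not depend on the algorithm, and we have not revisited them.

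## Appendix

### Proof of Theorem 1

Let $\boldsymbol L$ be the unit lower triangular matrix with entries $-\beta_{kl}$ for $1\le l<k$. Put $\boldsymbol a=(\beta_{10},\dots,\beta_{d0})^T$ and $\boldsymbol V=\operatorname{diag}(\boldsymbol v)$. Since $\det\boldsymbol L=1$,

$$
\lambda(\boldsymbol x;\boldsymbol\beta,\boldsymbol v)=\phi_d(\boldsymbol L\boldsymbol x;\boldsymbol a,\boldsymbol V)=\phi_d(\boldsymbol x;\boldsymbol L^{-1}\boldsymbol a,\boldsymbol L^{-1}\boldsymbol V\boldsymbol L^{-T}),
$$

and the last covariance is positive-definite.

Conversely, given $(\boldsymbol\mu,\boldsymbol\Sigma)$, we must have $\boldsymbol a=\boldsymbol L\boldsymbol\mu$ and $\boldsymbol V=\boldsymbol L\boldsymbol\Sigma\boldsymbol L^T$. It remains to show that exactly one unit lower triangular $\boldsymbol L$ makes the positive-definite matrix $\boldsymbol L\boldsymbol\Sigma\boldsymbol L^T$ diagonal.

Let $E_k$ be the span of the standard basis vectors $\boldsymbol e_1,\dots,\boldsymbol e_{k-1}$. The first $k-1$ rows of $\boldsymbol L$ span $E_k$, and row $k$ has the form $\boldsymbol e_k-\boldsymbol u_k$ with $\boldsymbol u_k\in E_k$. Thus $\boldsymbol L\boldsymbol\Sigma\boldsymbol L^T$ is diagonal exactly when each $\boldsymbol e_k-\boldsymbol u_k$ is orthogonal to $E_k$ in the inner product defined by $\boldsymbol\Sigma$. This holds exactly when $\boldsymbol u_k$ is the orthogonal projection of $\boldsymbol e_k$ onto $E_k$. ∎

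### Proof of Lemma 1

Unprimed quantities are evaluated at $\boldsymbol\psi$, while $p_{ij}'$ and $r_{ijk}'$ are evaluated at $\boldsymbol\psi'$. Put $b_{ikl}=\beta_{ikl}'-\beta_{ikl}$ and $R_{ik}=\sum_j\tau_{ij}(r_{ijk}')^2$. By (6), the hypothesis says that

$$
(\pi_i'-\pi_i)(N_i-n\pi_i')\ge0,\qquad b_{ikl}(G_{ikl}-D_{ikl}b_{ikl})\ge0,\qquad (v_{ik}'-v_{ik})(S_{ik}-N_iv_{ik}')\ge0. \tag{9}
$$

Jensen's inequality gives

$$
\begin{aligned}
\ell(\boldsymbol\psi')-\ell(\boldsymbol\psi)&=\sum_j\log\sum_i\tau_{ij}\frac{p_{ij}'}{p_{ij}}\ \ge\ \sum_{i,j}\tau_{ij}\log\frac{p_{ij}'}{p_{ij}}\\
&=\sum_iN_i\log\frac{\pi_i'}{\pi_i}+\frac12\sum_{i,k}\Big(\frac{S_{ik}}{v_{ik}}-\frac{R_{ik}}{v_{ik}'}-N_i\log\frac{v_{ik}'}{v_{ik}}\Big).
\end{aligned} \tag{10}
$$

We use each inequality of (9) once. Dividing the first by $\pi_i'$ and summing gives $\sum_iN_i(1-\pi_i/\pi_i')\ge n\sum_i(\pi_i'-\pi_i)=0$. Hence

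$$
\sum_iN_i\log\frac{\pi_i'}{\pi_i}\ \ge\ \sum_iN_i\,h\Big(\frac{\pi_i}{\pi_i'}\Big). \tag{11}
$$

Next, $r_{ijk}'=r_{ijk}-\sum_lx_{jl}b_{ikl}$, and $(\sum_lx_{jl}b_{ikl})^2\le\sum_lx_{jl}^2b_{ikl}^2/\alpha_{jkl}$ by the Cauchy–Schwarz inequality. Expanding the square in $R_{ik}$ and applying the second inequality of (9), we get

$$
R_{ik}\ \le\ S_{ik}-\sum_l\big(2G_{ikl}b_{ikl}-D_{ikl}b_{ikl}^2\big)\ \le\ S_{ik}-\sum_lD_{ikl}b_{ikl}^2. \tag{12}
$$

Dividing the third inequality of (9) by $v_{ik}v_{ik}'$ gives

$$
\frac{S_{ik}}{v_{ik}}-\frac{S_{ik}}{v_{ik}'}\ \ge\ N_i\Big(\frac{v_{ik}'}{v_{ik}}-1\Big). \tag{13}
$$

Substituting (11)–(13) into (10) yields (8). ∎

*Remark* The minorizer $Q(\boldsymbol\psi';\boldsymbol\psi)$ of Nguyen and McLachlan (2015) equals $\ell(\boldsymbol\psi)$ plus the last line of (10). Their $Q'$ results from replacing $R_{ik}$ by the middle expression in (12). The calculation above thus gives

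$$
\ell(\boldsymbol\psi')\ge Q(\boldsymbol\psi';\boldsymbol\psi)\ge Q'(\boldsymbol\psi';\boldsymbol\psi)\ge\ell(\boldsymbol\psi)=Q(\boldsymbol\psi;\boldsymbol\psi)=Q'(\boldsymbol\psi;\boldsymbol\psi),
$$

which contains both chains of inequalities in their Theorem 2.

### Proof of Theorem 2

At each step, every coordinate either stays fixed or moves to its value under $M$. So (8) holds with $(\boldsymbol\psi,\boldsymbol\psi')=(\boldsymbol\psi^{(m)},\boldsymbol\psi^{(m+1)})$. All terms on its right side are nonnegative, which proves monotonicity.

Suppose that $\boldsymbol\psi^{(m)}\to\boldsymbol\psi^*\in\Psi$ along an infinite set $K$ of indices. The nondecreasing sequence $\ell(\boldsymbol\psi^{(m)})$ has a subsequence tending to $\ell(\boldsymbol\psi^*)$, so it converges. Hence every term on the right side of (8) tends to zero.

Along $K$, the factors $N_i$ and $D_{ikl}$ tend to their positive values at $\boldsymbol\psi^*$. The first two sums in (8) therefore give $\pi_i^{(m+1)}\to\pi_i^*$ and $v_{ik}^{(m+1)}\to v_{ik}^*$. The third then gives $\beta_{ikl}^{(m+1)}\to\beta_{ikl}^*$. Thus $\boldsymbol\psi^{(m+1)}\to\boldsymbol\psi^*$ along $K$. Applying this conclusion with $K+1$ in place of $K$ shows that $\boldsymbol\psi^{(m+2)}\to\boldsymbol\psi^*$ along $K$ as well.

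Each coordinate $c$ is updated in one of any two consecutive steps, so

$$
\psi_c^{(m+1)}=M_c(\boldsymbol\psi^{(m)})\qquad\text{or}\qquad\psi_c^{(m+2)}=M_c(\boldsymbol\psi^{(m+1)}).
$$

One of these equations holds for infinitely many $m\in K$, and continuity gives $\psi_c^*=M_c(\boldsymbol\psi^*)$. Hence $M(\boldsymbol\psi^*)=\boldsymbol\psi^*$, and $\nabla\ell(\boldsymbol\psi^*)=\boldsymbol 0$ by (7). ∎

### Proof of Corollaries 1 and 2

For Corollary 1, the proof of Theorem 2 applies without change.

For Corollary 2, let $M^\xi$ be the truncated map, which is continuous. Every iterate has $v_{ik}\ge\xi$, so $\max\{\xi,S_{ik}/N_i\}$ lies between $v_{ik}$ and $S_{ik}/N_i$. Lemma 1 therefore applies at each step, and the proof of Theorem 2 gives monotonicity and $M^\xi(\boldsymbol\psi^*)=\boldsymbol\psi^*$. At $\boldsymbol\psi^*$ we thus have $N_i=n\pi_i$, $G_{ikl}=0$, and $v_{ik}=\max\{\xi,S_{ik}/N_i\}$. The claims follow from (7). ∎
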